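# Correcting the Mismatch in Q-Learning: A Reduction from Fixed-Horizon Policy Learning to Statistical Query Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a policy from one batch of finite horizon trajectories, collected under a known exploration policy whose action probabilities are bounded below. With a misspecified model, Q-learning can miss the best policy in its own class. We give a correction to Q-learning whose approximation term is a product of two errors, one for the Q-functions and one for the competing policy. We then prove that, for a fixed horizon, a policy nearly as good as the best in a given class can be learned in polynomial time whenever the decision rules at each single time can be agnostically learned, as classifiers, from statistical queries at polynomial cost. The learned policy need not lie in the class. Neither Markovian dynamics nor a correct model is assumed. If the classifiers are available only as black boxes, no such reduction exists, even with two decisions and two actions.

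**Keywords:** multistage decisions; batch data; misspecification; agnostic learning; statistical queries

## 1. Introduction

In a sequentially randomized trial, each patient is assigned a treatment at each of a few decision times, with known probabilities. The investigator uses the resulting trajectories to choose a policy for later patients. Subject matter knowledge often suggests a class of sensible decision rules for each time. It rarely supplies a correct model for the outcomes.

Two approaches are in common use. Q-learning fits a sequence of regressions. It is easy to compute, but its guarantees depend on the quality of the model. Murphy (2005) bounded its generalization error and identified a *mismatch*: the least squares fit need not yield the best of the policies that the model can represent. That paper closes by asking for methods that reduce this mismatch. Policy search instead maximizes an importance sampling estimate of the value (Peshkin and Shelton, 2002; see also Kearns, Mansour and Ng, 2000). It has no mismatch, but it requires a joint nonconvex search over all of the decision rules.

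With one decision, the search is a weighted classification problem. We ask whether the multistage problem is any harder. If the rules at each single time can be learned efficiently, can the best sequence of rules be matched efficiently?

This paper makes three contributions. First, we introduce a correction that can be applied to any fitted Q-functions. In the resulting bound (Theorem 1), the error of the fitted Q-functions is multiplied by the error with which a set of features approximates the indicator that a trajectory follows the competing policy. The second factor does not involve the rewards. The approximation term vanishes if either factor does.

Second, we answer the question affirmatively for learners in the statistical query model of Kearns (1998), that is, learners that use data only through approximate averages. Polynomial cost agnostic learners of this kind for the separate decision times can be converted into features that make the second factor small. This gives a polynomial time algorithm for each fixed horizon (Theorem 2), with a degree that grows with the horizon. For rules that depend on the current observation, the condition is also necessary within the statistical query model (Corollary 1). A direct construction of features treats the greedy policies of linear models, under moment and margin conditions (Theorem 3).

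Third, we show that the answer is negative for black box learners. Even with exact weighted classification at each time, a problem with two decisions can require exponentially many calls or trajectories (Theorem 4).

Earlier reductions to classification select rules backward in time (Bagnell et al., 2003; Langford and Zadrozny, 2005; Zhao et al., 2015; Sakaguchi, 2024). To match the best policy in a class, they need the later classes to contain nearly optimal rules, or they need a sampling distribution close to that of the competing policy. Simultaneous methods optimize surrogate objectives (Zhao et al., 2015; Laha et al., 2024), whose consistency theory concerns rich classes. We know of no earlier polynomial time reduction that is free of such conditions.

Our tools have several sources. The correction is a boosting procedure of the kind used for multicalibration (Hébert-Johnson et al., 2018). For a single decision, the observation that residuals should be uncorrelated with both the competing rule and the greedy rule is due to Gopalan et al. (2023) and Kim and Perdomo (2023); see Rothblum and Yona (2021) for guarantees on subgroups. Xie and Jiang (2020) control Bellman errors against importance weights, assuming that the class of Q-functions is adequate. Products of errors are familiar from doubly robust estimation (Bang and Robins, 2005). Running a statistical query learner on pure noise, and the duality with $L_1$ approximation, come from Bshouty and Feldman (2002), Feldman (2012), Dachman-Soled et al. (2015) and Diakonikolas et al. (2021).

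Section 2 fixes notation and Section 3 describes the algorithm. Section 4 bounds differences in value. The upper bounds are in Section 5 and the lower bound is in Section 6.

## 2. Preliminaries

A trajectory is $\{O_0,A_0,\ldots,O_T,A_T,O_{T+1}\}$. The history before the $t$th action is $H_t=(O_0,A_0,\ldots,A_{t-1},O_t)$. Actions lie in a finite set $\mathcal A$ with at least two elements, and the observation space is arbitrary. The reward $R_t\in[0,1]$ is a function of $H_{t+1}$. The dynamics are unknown and need not be Markovian.

The training trajectories are independent, with distribution $P$ and expectation $E$. Their actions are drawn with known probabilities satisfying
$$p_t(a\mid h)\ge L^{-1}\quad\text{for all }t,h,a.$$
This assumption holds throughout, and it implies $|\mathcal A|\le L$. All functions are assumed measurable. Running time counts arithmetic operations, and $\|\cdot\|$ is the Euclidean norm.

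A policy $\pi=(\pi_0,\ldots,\pi_T)$ is a sequence of rules mapping histories to actions. Expectations under $\pi$ are written $E_\pi$. The average value and the Q-functions of $\pi$ are
$$V(\pi)=E_\pi\sum_{t=0}^TR_t,\qquad Q_{\pi,t}(h,a)=E\big[R_t+Q_{\pi,t+1}(H_{t+1},\pi_{t+1}(H_{t+1}))\mid H_t=h,A_t=a\big],$$
with $Q_{\pi,T+1}=0$. Note that $Q_{\pi,t}$ depends only on $\pi_{t+1},\ldots,\pi_T$. The advantage is $\mu_{\pi,t}(h,a)=Q_{\pi,t}(h,a)-Q_{\pi,t}(h,\pi_t(h))$. The optimal Q-functions are $Q_t^*$.

Set $W_{-1}=1$ and $W_t=\prod_{s\le t}p_s(A_s\mid H_s)^{-1}$. For functions of $(H_t,A_t)$ define
$$\langle f,g\rangle_t=E[W_t\,f(H_t,A_t)g(H_t,A_t)]=E\Big[W_{t-1}\sum_a f(H_t,a)g(H_t,a)\Big].\tag{1}$$
Put $\|f\|_{1,t}=\langle|f|,1\rangle_t$ and $\|f\|_{2,t}=\langle f,f\rangle_t^{1/2}$. We often use $W_t\le L^{t+1}$.

The *adherence indicator* of $\pi$ at time $t$ is
$$\chi_{\pi,t}(h_t,a_t)=\prod_{s=0}^t1_{a_s=\pi_s(h_s)}.$$
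The likelihood ratio of $(H_t,A_t)$ under $\pi$ relative to $P$ is $W_t\chi_{\pi,t}$. Hence
$$E_\pi\, g(H_t,A_t)=\langle\chi_{\pi,t},g\rangle_t.\tag{2}$$
In particular, both norms of $\chi_{\pi,t}$ equal one.

## 3. Corrected Q-Learning

The algorithm takes two inputs for each $t$. One is an initial function $Q^0_t$ with values in $[0,T+1]$, for example a truncated batch Q-learning fit. The other is a feature vector $\psi_t(h,a)$ with $\|\psi_t\|\le1$. The features are meant to approximate adherence indicators. Both inputs may be constructed from a separate part of the training set, and we regard them as fixed.

For a function $Q(h,a)$, let $g_Q(h)$ be the maximizing action, with ties broken in a fixed order. Define
$$\phi_t^Q(h,a)=\begin{cases}\psi_t(h,a),&a\ne g_Q(h),\\[2pt] -\sum_{a'\ne g_Q(h)}\psi_t(h,a'),&a=g_Q(h).\end{cases}$$
Given $\zeta>0$ and $\delta\in(0,1)$, put
$$\Gamma=(T+1)L^{T+2},\quad K=\Big\lfloor\frac{\Gamma^2}{3\zeta^2}\Big\rfloor+1,\quad b=\Big\lceil\frac{\Gamma^2}{\zeta^2}\Big(1+\sqrt{2\log\tfrac{(T+1)K}{\delta}}\Big)^2\Big\rceil.\tag{3}$$
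Divide $n=(T+1)Kb$ trajectories into groups of size $b$.

Work backward through $t=T,\ldots,0$. At time $t$ the rules $\hat\pi_{t+1},\ldots,\hat\pi_T$ are already fixed. They define the responses
$$Y_T=R_T,\qquad Y_t=R_t+\frac{1_{A_{t+1}=\hat\pi_{t+1}(H_{t+1})}}{p_{t+1}(A_{t+1}\mid H_{t+1})}\,Y_{t+1}.$$
Backward induction gives
$$E[Y_t\mid H_t,A_t]=Q_{\hat\pi,t}(H_t,A_t),\qquad 0\le Y_t\le(T+1)L^{T-t}.\tag{4}$$
Start from $Q=Q^0_t$ and repeat the following steps at most $K$ times.

1. Let $\hat v$ be the average of $W_t\,(Y_t-Q(H_t,A_t))\,\phi^Q_t(H_t,A_t)$ over an unused group.
2. If $\|\hat v\|\le3\zeta$, stop.
3. Otherwise replace $Q$ by $Q+L^{-(T+3)}\,\hat v^{\top}\phi_t^Q$, truncated to $[0,T+1]$.

Call the final function $\hat Q_t$ and set $\hat\pi_t=g_{\hat Q_t}$.

The function $\hat Q_t$ is stored as a list of at most $K$ vectors. It is evaluated at a new history by replaying the updates there. Thus the running time is polynomial in $n$, the number of features and the time needed to evaluate the inputs.

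## 4. Generalization Error

We measure the generalization error of $\hat\pi$ against a competing policy $\pi$ by $V(\pi)-V(\hat\pi)$. The starting point is a known identity (Kakade, 2003; Murphy, 2005, Lemma 1).

**Lemma 1.** *For any policies $\pi$ and $\hat\pi$,*
$$V(\pi)-V(\hat\pi)=\sum_{t=0}^T\langle\chi_{\pi,t},\mu_{\hat\pi,t}\rangle_t.$$

**Proof.** Put $U_t=Q_{\hat\pi,t}(H_t,\hat\pi_t(H_t))$ and $U_{T+1}=0$. Then $E_\pi\mu_{\hat\pi,t}(H_t,A_t)=E_\pi[R_t+U_{t+1}-U_t]$. Sum over $t$, note that $E_\pi U_0=V(\hat\pi)$, and apply (2). ∎

In the next two lemmas, $\hat Q_0,\ldots,\hat Q_T$ are any functions with values in $[0,T+1]$ and $\hat\pi$ is their greedy policy. Write
$$e_t=Q_{\hat\pi,t}-\hat Q_t,\qquad v_t=\langle\phi_t^{\hat Q_t},e_t\rangle_t,$$
where the inner product is taken coordinate by coordinate.

**Lemma 2.** *For any policy $\pi$ and vectors $\beta_t$, put $r_t=\chi_{\pi,t}-\beta_t^{\top}\psi_t$. Then*
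$$V(\pi)-V(\hat\pi)\le\sum_{t=0}^T\Big[\|\beta_t\|\,\|v_t\|+\min\Big\{2(T+1)\|r_t\|_{1,t},\ \sqrt{|\mathcal A|}\,\|r_t\|_{2,t}\|e_t\|_{2,t}\Big\}\Big].$$

**Remark.** In a restricted class, the best rule at time $t$ depends on the earlier rules, because they determine which histories occur. This is why ordinary backward induction can fail. The indicator $\chi_{\pi,t}$ includes the earlier rules. Making $v_t$ small therefore protects $\hat\pi_t$ against every choice of them that the features approximate.

**Proof.** Let $\tilde e_t(h,a)=e_t(h,a)-e_t(h,\hat\pi_t(h))$. Since $\hat\pi_t$ is greedy, $\mu_{\hat\pi,t}\le\tilde e_t$. Since $\chi_{\pi,t}\ge0$,
$$\langle\chi_{\pi,t},\mu_{\hat\pi,t}\rangle_t\le\beta_t^{\top}\langle\psi_t,\tilde e_t\rangle_t+\langle r_t,\tilde e_t\rangle_t.$$
At each history, $\sum_a\psi_t\tilde e_t=\sum_a\phi_t^{\hat Q_t}e_t$. So (1) gives $\langle\psi_t,\tilde e_t\rangle_t=v_t$.

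Next, $|\tilde e_t|\le2(T+1)$. Also, at each history,
$$\sum_a\tilde e_t(h,a)^2\le\sum_{\{a,a'\}}\big(e_t(h,a)-e_t(h,a')\big)^2\le|\mathcal A|\sum_ae_t(h,a)^2,$$
where the middle sum is over unordered pairs. Hölder's inequality now gives both bounds on $\langle r_t,\tilde e_t\rangle_t$. Apply Lemma 1. ∎

The error of the initial functions will enter through
$$\mathcal E_t=\sum_{s=t}^T3^{s-t}\|Q^0_s-Q^*_s\|_{2,s}.$$

**Lemma 3.** *If $\|e_t\|_{2,t}\le\|Q_{\hat\pi,t}-Q^0_t\|_{2,t}$ for every $t$, then $\|e_t\|_{2,t}\le\mathcal E_t$ for every $t$.*

**Proof.** Let $D_t=Q^*_t-Q_{\hat\pi,t}$, so that $D_T=0$. At a history $h$ of time $t+1$, let $a^*$ be an optimal action and $\hat a=\hat\pi_{t+1}(h)$. Since $\hat Q_{t+1}(h,a^*)\le\hat Q_{t+1}(h,\hat a)$,
$$\begin{aligned}0\le Q^*_{t+1}(h,a^*)-Q_{\hat\pi,t+1}(h,\hat a)&\le D_{t+1}(h,a^*)+e_{t+1}(h,a^*)-e_{t+1}(h,\hat a)\\&\le\Big(\sum_aD_{t+1}(h,a)^2\Big)^{1/2}+\Big(2\sum_ae_{t+1}(h,a)^2\Big)^{1/2}.\end{aligned}$$
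The conditional expectation of the difference on the left, given $(H_t,A_t)$, is $D_t$. Jensen's inequality, the triangle inequality and (1) yield
$$\|D_t\|_{2,t}\le\|D_{t+1}\|_{2,t+1}+\sqrt2\,\|e_{t+1}\|_{2,t+1}.$$
Put $x_t=\|D_t\|_{2,t}+\|Q_t^0-Q_t^*\|_{2,t}$. By hypothesis $\|e_t\|_{2,t}\le x_t$. Hence $x_t\le\|Q^0_t-Q^*_t\|_{2,t}+3x_{t+1}$ for $t<T$, and induction gives $x_t\le\mathcal E_t$. ∎

## 5. Finite Sample Upper Bounds on the Generalization Error

The first theorem holds for any initial functions and any features.

**Theorem 1.** *Run corrected Q-learning with the constants in (3). With probability at least $1-\delta$, the following holds for every policy $\pi$ and all vectors $\beta_0,\ldots,\beta_T$, with $r_t=\chi_{\pi,t}-\beta_t^{\top}\psi_t$:*
$$V(\pi)-V(\hat\pi)\le4\zeta\sum_{t=0}^T\|\beta_t\|+\sum_{t=0}^T\min\Big\{2(T+1)\|r_t\|_{1,t},\ \sqrt{|\mathcal A|}\,\|r_t\|_{2,t}\,\mathcal E_t\Big\}.\tag{5}$$

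**Remarks:**

1. Take $\beta_t=0$ and let $\pi$ be optimal. The bound becomes $\sqrt{|\mathcal A|}\sum_t\mathcal E_t$. Up to a factor depending on $T$ and $|\mathcal A|$, this is the guarantee that Murphy (2005, Lemma 2) gives for the uncorrected policy. So the correction preserves consistency under a correct model, however poor the features are.

2. If the adherence indicators of $\pi$ lie in the span of the features, the second sum can be made zero, however poor the model is.

3. Adding these features to a least squares fit is not enough. Let $T=0$, let $O_0$ be uniform on $\{-1,0,1\}$, and randomize evenly between actions $0$ and $1$. Let the reward be zero under action $0$, and $0.1,\ 0.1,\ 1$ at the three observations under action $1$. Always choosing action $1$ is optimal, and its indicator is $a$. Least squares on $(1,o,a,ao)$ converges to $a(0.4+0.45o)$, which selects the wrong action at $o=-1$.

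4. The training set size is of order $\zeta^{-4}$, apart from a logarithm, and is exponential in $T$. We have not optimized the power of $L$.

**Proof of Theorem 1.** Consider one repetition at time $t$, and condition on all groups used earlier. Put $e=Q_{\hat\pi,t}-Q$ and $v=\langle\phi_t^Q,e\rangle_t$. We have $\|\phi_t^Q\|\le L$. By (4), $\hat v$ is an average of $b$ independent vectors with mean $v$ and norm at most $\Gamma$.

It follows that the expectation of $\|\hat v-v\|$ is at most $\Gamma/\sqrt b$. Changing one trajectory changes this norm by at most $2\Gamma/b$. By the bounded differences inequality and (3), the norm exceeds $\zeta$ with probability at most $\delta/((T+1)K)$. So with probability at least $1-\delta$, we have $\|\hat v-v\|\le\zeta$ in every repetition. Assume this event.

Put $\kappa=L^{T+3}$. Then $\|\hat v^{\top}\phi^Q_t\|_{2,t}^2\le\kappa\|\hat v\|^2$. Truncation cannot increase $|e|$ at any point. Thus an update lowers $\|e\|_{2,t}^2$ by at least
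$$\frac{2\hat v^{\top}v-\|\hat v\|^2}{\kappa}\ \ge\ \frac{\|\hat v\|(\|\hat v\|-2\zeta)}{\kappa}\ \ge\ \frac{3\zeta^2}{\kappa}.$$
Initially $\|e\|_{2,t}^2\le(T+1)^2L^{T+1}=\Gamma^2/\kappa$. So there are at most $\Gamma^2/(3\zeta^2)<K$ updates, and the loop ends at step 2.

At that point $\|v_t\|\le4\zeta$. Since $\|e\|_{2,t}$ never increased, the hypothesis of Lemma 3 holds. Lemmas 2 and 3 give (5). ∎

We next obtain features from supervised learners. Let $X$ have a given distribution and let $\mathcal C$ be a class of $\{0,1\}$-valued functions of $X$. A label $Y\in\{-1,1\}$ has an arbitrary conditional distribution given $X$. A classifier that predicts $+1$ with probability $c(X)$ has error rate $\Pr(Y=1)-E[Yc(X)]$.

A *statistical query learner* adaptively submits functions $\varphi(x,y)\in[-1,1]$. For each it receives a number within a tolerance $\tau$ of $E\varphi(X,Y)$. It may use random coins, and it returns a function $\hat c$ with values in $[0,1]$.

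The learner has *accuracy* $\eta$ if $E[Y(c-\hat c)(X)]$, averaged over its coins, is at most $\eta$ for every $c\in\mathcal C$. This must hold for every conditional distribution of $Y$ and every valid way of answering. That is, the learner is agnostic. It has *cost* at most an integer $C$ if it works with $\tau=1/C$, and $C$ bounds its number of queries, its running time, and the time to evaluate a query or the output.

A *blind run* of the learner uses no labels. Write the $j$th query as $\varphi_j(x,y)=\bar\varphi_j(x)+y\,g_j(x)$, where $|\bar\varphi_j|,|g_j|\le1$. Answer it with the average of $\bar\varphi_j$ over $\lceil C^3/\eta^2\rceil$ fresh draws of $X$. Record $g_1,\ldots,g_C$, padding with zeros if needed, and the output $\hat c$. We write $\mathbf E$ for expectation over the coins and draws.

**Lemma 4.** *Make $m=\lceil4C^2/\eta^2\rceil$ independent blind runs of a learner with accuracy $\eta$ and cost at most $C$. For each $c\in\mathcal C$ there is a linear combination $f$ of the $m(C+1)$ recorded functions whose absolute coefficients sum to at most $2C$ and for which*
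$$\mathbf E\,E|c(X)-f(X)|\le4\eta.$$

**Proof.** Consider one run. Let $\Delta$ be the largest distance between an answer and the corresponding $E\bar\varphi_j$. Each answer has mean squared error at most $\eta^2/C^3$, so $\mathbf E\Delta\le\eta/C$.

Fix a function $u(x)\in[-1,1]$ and let $Y$ have conditional mean $u(X)$. Put $G_u=\max_j|E[ug_j]|$. Make a second run with the same coins and draws. In it, give the blind answer when that answer is valid for $(X,Y)$, and the exact expectation otherwise. Its output $\hat c_u$ satisfies $\mathbf E\,E[u(c-\hat c_u)]\le\eta$.

If $\Delta+G_u\le1/C$, the two runs coincide. Otherwise $|E[u(\hat c-\hat c_u)]|\le1<C(\Delta+G_u)$. Therefore
$$\mathbf E\big\{E[u(c-\hat c)]-CG_u\big\}\le2\eta.\tag{6}$$

Let $\mathcal K$ be the set of functions
$$x\mapsto\mathbf E\Big[\hat c(x)+\sum_j\lambda_jg_j(x)\Big],$$
where $\lambda$ is any function of the run with $\sum_j|\lambda_j|\le C$. This set is convex. Choose $\lambda$ to put weight $\pm C$ on an index attaining $G_u$. Then (6) shows that for every $u$, some $\bar f\in\mathcal K$ has $E[u(c-\bar f)]\le2\eta$.

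Suppose $\mathcal K$ missed the open $L_1$ ball of radius $3\eta$ about $c$. The Hahn–Banach theorem would give a $u$ with $|u|\le1$ and $E[u(c-\bar f)]\ge3\eta$ for all $\bar f\in\mathcal K$, a contradiction. So some choice of $\lambda$ gives $E|c-\bar f|<3\eta$.

With this choice, let $f$ be the average of $\hat c+\sum_j\lambda_jg_j$ over the $m$ runs. The terms are independent, have mean $\bar f$ and are bounded by $2C$. Hence $\mathbf E\,E|f-\bar f|\le2C/\sqrt m\le\eta$. The absolute coefficients of $f$ sum to at most $1+C\le2C$. ∎

The coefficients in Lemma 4 never have to be computed, because (5) holds for all $\beta_t$ at once.

Let $\Pi=\Pi_0\times\cdots\times\Pi_T$ be a class of policies. The rules in $\Pi_t$ are functions of a recorded summary $S_t$ of $H_t$, possibly $H_t$ itself. Define the classes of classifiers
$$\mathcal C_{t,a}=\{s\mapsto1_{\pi_t(s)=a}:\pi_t\in\Pi_t\}.$$

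**Theorem 2.** *Suppose that for each $t$, $a$ and $\eta\in(0,1)$ we are given a statistical query learner for $\mathcal C_{t,a}$, under the training distribution of $S_t$, with accuracy $\eta$ and cost at most $C(\eta)$. For $\varepsilon,\delta\in(0,1)$ put*
$$\eta_0=\frac{\varepsilon}{32(T+1)^3L^{T+2}},\qquad\eta_{t+1}=\frac{\eta_t}{2C(\eta_t)}.\tag{7}$$
*Then features can be constructed for which corrected Q-learning, started from $Q_t^0=0$, satisfies*
$$V(\hat\pi)\ge\sup_{\pi\in\Pi}V(\pi)-\varepsilon$$
*with probability at least $1-\delta$. The total number of trajectories and the running time are bounded by a polynomial, of absolute degree, in*
$$\log(4/\delta)\prod_{t=0}^T\frac{L\,C(\eta_t)}{\eta_t}.$$
*In particular, suppose $C(\eta)$ is polynomial in $1/\eta$ and a size parameter $d$. Then for fixed $T$ and $L$, both are polynomial in $d$, $1/\varepsilon$ and $\log(1/\delta)$.*

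**Remarks:**

1. Nothing is assumed about the Q-functions, and $\Pi$ need not contain an optimal policy. Each learner needs to work only for one marginal distribution. The dependence among $S_0,\ldots,S_T$, and their dependence on earlier actions, are unrestricted. The proof also permits any other initial functions $Q_t^0$.

2. The degree in $d$ given by (7) is exponential in $T$. Within the statistical query model, the degree must grow at least linearly. Let the $O_t$ be independent and uniform on $\{-1,1\}^d$, let the rules be the coordinates, and explore uniformly. Let the only reward be $(1+\prod_tA_tO_{t,i_t})/2$, for unknown indices $i_t$. The $d^{T+1}$ possible products are orthonormal. By Bessel's inequality, answering as if the reward were a fair coin is valid for all but $C^3$ of them. So accuracy $1/4$ requires a cost of order at least $d^{(T+1)/3}$. This is the argument of Blum et al. (1994).

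**Proof of Theorem 2.** Write $C_s=C(\eta_s)$. For each $s$ and $a$, make the blind runs of Lemma 4 at accuracy $\eta_s$, drawing $S_s$ from trajectories set aside for this purpose. This gives $N_s=\lceil4C_s^2/\eta_s^2\rceil(C_s+1)$ functions $g_{s,a,j}$. Form the vector
$$u_s(H_s,A_s)=\big(1_{A_s=a}\,g_{s,a,j}(S_s)\big)_{a,j},$$
whose norm is at most $\sqrt{N_s}$. The features for time $t$ are the coordinates of the tensor product $\bigotimes_{s\le t}(u_s/\sqrt{N_s})$.

Repeat the whole construction independently $J=\lceil\log_2(2/\delta)\rceil$ times. Let $\psi_t$ be the concatenation of the $J$ feature vectors, divided by $\sqrt J$. Then $\|\psi_t\|\le1$.

Fix $\pi\in\Pi$ with value within $\varepsilon/4$ of the supremum, and consider one repetition. Put $c_s=1_{A_s=\pi_s(S_s)}$. Apply Lemma 4 to $1_{\pi_s(\cdot)=a}$ for each $a$. We obtain a function $f_s=\lambda_s^{\top}u_s$ with
$$|f_s|\le2C_s,\qquad\|\lambda_s\|\le2LC_s,\qquad\mathbf E\,E|c_s-f_s|\le4L\eta_s.$$
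Replacing one factor at a time gives
$$\Big|\chi_{\pi,t}-\prod_{s\le t}f_s\Big|\le\sum_{s\le t}|c_s-f_s|\prod_{i<s}2C_i.$$
By (7), $\eta_s\prod_{i<s}2C_i=\eta_0$. Since $W_t\le L^{T+1}$,
$$\mathbf E\sum_{t=0}^T2(T+1)\Big\|\chi_{\pi,t}-\prod_{s\le t}f_s\Big\|_{1,t}\le8(T+1)^3L^{T+2}\eta_0=\frac\varepsilon4.$$
By Markov's inequality, the sum is at most $\varepsilon/2$ with probability at least $1/2$. So with probability at least $1-\delta/2$ this happens in some repetition.

In that repetition $\prod_{s\le t}f_s=\beta_t^{\top}\psi_t$, where
$$\|\beta_t\|\le B:=\sqrt J\prod_{s=0}^T2LC_s\sqrt{N_s}.$$
Apply Theorem 1 on the remaining trajectories, with confidence parameter $\delta/2$ and $\zeta=\varepsilon/(16(T+1)B)$. It gives $V(\pi)-V(\hat\pi)\le\varepsilon/4+\varepsilon/2$, which proves the bound on the value.

Finally, the work in the blind runs, the number of features, $\Gamma$ and $1/\zeta$ are each bounded by a fixed power of the quantity in the statement. By (3), so is $n$. ∎

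Statistical query learners for policies are defined in the same way as for classifiers. Their queries are functions of a trajectory, and their accuracy bounds the expectation of $\sup_\Pi V(\pi)-V(\hat\pi)$.

**Corollary 1.** *Fix $T$ and $\mathcal A$, let exploration be uniform, and let $S_t=O_t$. For a family of classes $\Pi$ indexed by a size parameter, the following are equivalent.*

*(i) Each $\mathcal C_{t,a}$ has a statistical query learner of polynomial cost that works for all distributions.*

*(ii) The class $\Pi$ has a statistical query learner of polynomial cost that works for all dynamics and rewards.*

**Proof.** Assume (i). The procedure of Theorem 2 uses data only through averages. In a blind run, obtain $E\bar\varphi_j$ by a query of tolerance $\eta_s/C_s$. In step 1 of the algorithm, obtain $\hat v$ to within $\zeta$ by one query per coordinate. The proofs use only these error bounds. If the answers in different blind runs are dependent, apply the argument of Lemma 4 to each run conditionally on the earlier ones. The centered terms are then martingale differences, and the same variance bound holds. Taking $\delta=\varepsilon/(T+1)$ gives accuracy $2\varepsilon$.

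Assume (ii), and let $(X,Y)$ be given. Set $O_t=X$ and $O_{T+1}=Y$, and make the other observations constant. Let the only reward be $R_T=(1+Y1_{A_t=a})/2$. A query about a trajectory becomes a query about $(X,Y)$ after averaging over the actions. A policy that chooses $a$ at time $t$ with probability $c(X)$ has value $(1+E[Yc(X)])/2$. So accuracy $\eta/2$ for $\Pi$ gives accuracy $\eta$ for $\mathcal C_{t,a}$. ∎

We turn to the class for which Murphy (2005, Theorem 2, Remark 3) described the mismatch. Let $\pi_\theta$ be a greedy policy for the linear functions $\theta_t^{\top}q_t(h,a)$, where $q_t\in[-M_Q,M_Q]^p$ and $\|\theta_t\|\le M_\Theta$. Here we construct the features directly. The *contrasts* of $\theta$ are the variables
$$Z=\theta_t^{\top}\big(q_t(H_t,a)-q_t(H_t,a')\big),\qquad0\le t\le T,\quad a\ne a'.$$
Call $\theta$ *sub-Gaussian* if each contrast has $(E|Z|^k)^{1/k}\le\sqrt k$ for all $k\ge1$. Let $\rho_\theta(\gamma)$ be the $P$-probability that some contrast has $|Z|<\gamma$.

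**Theorem 3.** *For $\varepsilon,\gamma,\delta\in(0,1)$ put*
$$m=(T+1)|\mathcal A|^2,\quad j=\Big\lceil\log\frac{4(T+1)^2L^{T+1}(m+1)}{\varepsilon}\Big\rceil,\quad k=\Big\lceil\frac{4e^6m^2j^2}{\gamma^2}\Big\rceil.$$
*Corrected Q-learning with polynomial features of degree less than $k$ satisfies, with probability at least $1-\delta$,*
$$V(\pi_\theta)-V(\hat\pi)\le\varepsilon+2(T+1)^2L^{T+1}\rho_\theta(\gamma)$$
*for every sub-Gaussian $\theta$. The number of trajectories and the running time are $\big(kp(1+M_QM_\Theta)\big)^{O(k)}\log(2/\delta)$.*

**Remarks:**

1. The exponent $k$ does not depend on $p$. For example, suppose there are two actions and each $q_t(H_t,1)-q_t(H_t,0)$ is marginally uniform on $[-1,1]^p$. Nonzero $\theta_t$ may be rescaled to unit length. The contrasts are then sub-Gaussian and have uniformly bounded densities. So for fixed $T$, $L$ and accuracy, the best such linear policy is matched in time polynomial in $p$, whatever the rewards.

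2. For classification, results of this type are due to Kalai et al. (2008) and Chandrasekaran et al. (2024). Under lattice assumptions, some restriction on the distribution is needed even when $T=0$ (Tiegel, 2023).

**Proof of Theorem 3.** Fix $t$. Stack the vectors
$$\big(q_s(H_s,A_s)-q_s(H_s,a')\big)/(2M_Q),\qquad s\le t,\quad a'\ne A_s,$$
in a fixed order. The result has at most $mp$ coordinates, each in $[-1,1]$. Let $\psi_t$ list its monomials of degree less than $k$, divided by $(2mp)^{k/2}$. Then $\|\psi_t\|\le1$.

For a sub-Gaussian $\theta$, let $z_1,z_2,\ldots$ be the corresponding numbers $\theta_s^{\top}(q_s(H_s,A_s)-q_s(H_s,a'))$. Take $g$ and $\Omega=2ej/\gamma$ from Lemma A1, and set $G(z)=\prod_lg(z_l)$. If no contrast is smaller than $\gamma$ in absolute value, then $\chi_{\pi_\theta,t}=\prod_l1_{z_l>0}$. Hence
$$E|\chi_{\pi_\theta,t}-G(z)|\le\rho_\theta(\gamma)+me^{-j}.$$

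Let $G_k$ be the Taylor polynomial of $G$ at zero, of total degree $k-1$. By Leibniz's rule, the $k$th derivative of $x\mapsto G(xz)$ is bounded by $(\Omega\sum_l|z_l|)^k$. The sum $\sum_l|z_l|$ is at most the sum of the absolute values of all the contrasts, so its $L_k$ norm is at most $m\sqrt k$. Therefore
$$E|G(z)-G_k(z)|\le\frac{(\Omega m\sqrt k)^k}{k!}\le\Big(\frac{e\Omega m}{\sqrt k}\Big)^k\le e^{-k}\le e^{-j}.$$

Now $G_k(z)=\beta_t^{\top}\psi_t$ for some $\beta_t$. Each $z_l$ is a linear form in the stacked coordinates, with absolute coefficients summing to at most $2\sqrt pM_QM_\Theta$. The $i$th Taylor coefficient of $g$ is at most $\Omega^i/i!$ in absolute value. Thus
$$\|\beta_t\|\le B:=(2mp)^{k/2}\big(1+2m\Omega\sqrt pM_QM_\Theta\big)^k.$$
Apply Theorem 1 with $\zeta=\varepsilon/(8(T+1)B)$. The first sum in (5) contributes at most $\varepsilon/2$. The second contributes at most
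$$2(T+1)^2L^{T+1}\big(\rho_\theta(\gamma)+(m+1)e^{-j}\big)\le2(T+1)^2L^{T+1}\rho_\theta(\gamma)+\varepsilon/2.$$
The bounds on trajectories and time follow from (3), since $m\Omega\le k$ and $\Gamma/\varepsilon\le e^{2k}$. ∎

## 6. A Lower Bound for Black Box Reductions

Theorem 2 reads the queries of the supervised learners. We now show that their outputs alone do not suffice, even when the learners are exact.

Let $T=1$ and $\mathcal A=\{-1,1\}$, with uniform exploration. Put $M=2^d$ and $N=M^2$. The observations $O_0$ and $O_1$ lie in $\{1,\ldots,M\}$. The class $\Pi_t$ is a list of rules $f_{t,1},\ldots,f_{t,N}$, each a function of $O_t$ and hence a vector in $\{-1,1\}^M$. A *black box procedure* has access to the lists through two kinds of calls.

- An evaluation call names $(t,k,o)$ and receives $f_{t,k}(o)$.
- An optimization call names $t$ and any $w\in\mathbb R^M$, and receives an index $k$ maximizing $w^{\top}f_{t,k}$. Ties go to the lexicographically largest vector, and then to the smallest index.

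The procedure may be randomized and may compute without limit. Its policy need not lie in $\Pi$. Calls made by that policy while treating a new subject are counted.

**Theorem 4.** *Consider a black box procedure that uses at most $2^{d/3}$ trajectories and at most $2^{d/3}$ calls. There are lists and a decision process for which $\max_{\pi\in\Pi}V(\pi)=1$, while the expected value of the learned policy is at most $\frac12+O(2^{-d/3})$. The implied constant is absolute.*

**Remarks:**

1. Since $\log_2N=2d$, any problem with one decision and either list is solved to accuracy $\varepsilon$ by one call on $O(d/\varepsilon^2)$ trajectories. Exhaustive search solves the problem with two decisions from $O(d/\varepsilon^2)$ trajectories. So the obstacle is computational.

2. The theorem covers backward classification, alternating maximization over the two rules, and any boosting scheme built from these calls.

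3. Golowich, Moitra and Rohatgi (2024) and Rohatgi and Foster (2025) separate reinforcement learning from regression in problems that require exploration. Here the data are randomized and no exploration is needed. Hazan and Koren (2016) prove related limits on optimization oracles in online learning.

**Proof of Theorem 4.** Draw all $2N$ rules independently and uniformly, and draw indices $k_0,k_1$ independently and uniformly. Let $O_0$ and $O_1$ be independent, uniform and unaffected by the actions. Let $O_2=f_{0,k_0}(O_0)f_{1,k_1}(O_1)$, and set
$$R_0=0,\qquad R_1=(1+A_0A_1O_2)/2.$$
The policy $(f_{0,k_0},f_{1,k_1})$ has value one. It suffices to bound the expected reward of a new subject, averaged over this random problem.

Let $(x_i,x'_i,y_i)$ be the three observations of subject $i$, where $i\le n$ indexes the training set and $i=n+1$ is the new subject. Except with probability at most $(n+1)^2/M$, the $x_i$ are distinct and the $x_i'$ are distinct. Condition on such values, on the training actions and on the coins of the procedure.

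*A coupling.* In the *null experiment*, the $y_i$ and both lists are independent and uniform. The procedure sees nothing that depends on $y_{n+1}$ before it acts, so its expected reward is $1/2$.

In this experiment define auxiliary vectors $f'_1,\ldots,f'_N$ by
$$f'_k(x'_i)=y_i\,f_{0,k}(x_i),\qquad i\le n+1,$$
with fresh independent signs in the other coordinates. Given the $y_i$, the $2N$ vectors $f'_k$ and $f_{1,k}$ are independent and uniform.

Now draw $k_0,k_1$ independently of everything else, and replace $f_{1,k_1}$ by $f'_{k_0}$. Given the indices and the first list, the vector $f'_{k_0}$ is uniform and independent of the rest of the second list. Moreover, $y_i=f_{0,k_0}(x_i)f'_{k_0}(x'_i)$. So the modified experiment has the distribution of the real problem.

*A uniform bound.* Put $\ell=\lceil2(M+1)\log_2(2N+1)\rceil$. Let $\mathcal G$ be the event that the $2N$ vectors $f'_k,f_{1,k}$ of the null experiment are distinct, and that every open halfspace containing none of the $f_{1,k}$ contains fewer than $\ell$ of the $f'_k$.

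We use the double sample argument of Vapnik and Chervonenkis (1971). Halfspaces in $\mathbb R^M$ have VC dimension $M+1$, so they select at most $(2N+1)^{M+1}$ subsets of $2N$ points. Under a random division of the points into two equal halves, a fixed subset of size at least $\ell$ falls wholly in the first half with probability at most $2^{-\ell}$. By exchangeability,
$$\Pr(\mathcal G^c)\le2N^22^{-M}+(2N+1)^{-(M+1)}.$$

*Comparing the runs.* The calls and answers of the null run are independent of $(k_0,k_1)$. The modified run agrees with the null run unless one of the following occurs in a null call to the second list.

(a) The index $k_1$ is named in an evaluation call or returned by an optimization call.

(b) In an optimization call, $f'_{k_0}$ equals the returned vector or ranks above it.

Each call accounts for one value of $k_1$ in (a). For (b), the ranking of $\{-1,1\}^M$, including the lexicographic rule, is induced by the weight vector $w+\xi(2^{-1},\ldots,2^{-M})$ for small enough $\xi>0$. So the vectors ranking above the returned one lie in an open halfspace that contains no $f_{1,k}$. On $\mathcal G$, each call therefore accounts for fewer than $\ell$ values of $k_0$.

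The event $\mathcal G$ is also independent of $(k_0,k_1)$. Hence the expected reward in the real problem is at most
$$\frac12+\frac{(n+1)^2}{M}+\Pr(\mathcal G^c)+\frac{2^{d/3}(\ell+1)}{N}.$$
Since $n\le2^{d/3}$ and $\ell=O(dM)$, this is $\frac12+O(2^{-d/3})$. ∎

## 7. Discussion

Scientific theories often indicate which observations should guide a decision, while saying little about the form of any regression. Theorem 1 gives such information a direct use. The features describe only the decision rules, and the guarantee holds even when unknown common causes make every available Q-function model wrong. Theorem 2 shows that suitable features can be constructed whenever the separate classification problems can be solved at polynomial cost with statistical queries.

The results have limits. The learned policy may use the whole history, so it can be harder to interpret than the policies it matches. The exploration probabilities must be known. The bounds establish polynomial complexity for short horizons, and their constants are too large for planning a trial.

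Two questions remain open. We do not know whether the shrinking accuracies in (7) are necessary; the degree of the polynomial is shown only to lie between linear and exponential in $T$. Also, Theorem 4 concerns black box access. It leaves open whether there are explicit classes that are efficiently learnable by methods outside the statistical query model and whose two-stage problem is hard under a standard complexity assumption.

## References

Bagnell JA, Kakade S, Ng AY, Schneider J. Policy search by dynamic programming. Advances in Neural Information Processing Systems 16, 2003.

Bang H, Robins JM. Doubly robust estimation in missing data and causal inference models. Biometrics 2005;61:962–973.

Blum A, Furst M, Jackson J, Kearns M, Mansour Y, Rudich S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

Boas RP. Entire Functions. Academic Press, 1954.

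Bshouty NH, Feldman V. On using extended statistical queries to avoid membership queries. Journal of Machine Learning Research 2002;2:359–395.

Chandrasekaran G, Klivans A, Kontonis V, Meka R, Stavropoulos K. Smoothed analysis for learning concepts with low intrinsic dimension. COLT, 2024.

Dachman-Soled D, Feldman V, Tan LY, Wan A, Wimmer K. Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA, 2015.

Diakonikolas I, Kane DM, Nelson J. Bounded independence fools degree-2 threshold functions. FOCS, 2010.

Diakonikolas I, Kane DM, Pittas T, Zarifis N. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT, 2021.

Feldman V. A complete characterization of statistical query learning with applications to evolvability. Journal of Computer and System Sciences 2012;78:1444–1459.

Golowich N, Moitra A, Rohatgi D. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.

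Gopalan P, Hu L, Kim MP, Reingold O, Wieder U. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.

Hazan E, Koren T. The computational power of optimization in online learning. STOC, 2016.

Hébert-Johnson U, Kim MP, Reingold O, Rothblum GN. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

Kakade SM. On the Sample Complexity of Reinforcement Learning. Ph.D. thesis, University College London, 2003.

Kalai AT, Klivans AR, Mansour Y, Servedio RA. Agnostically learning halfspaces. SIAM Journal on Computing 2008;37:1777–1805.

Kearns M. Efficient noise-tolerant learning from statistical queries. Journal of the ACM 1998;45:983–1006.

Kearns M, Mansour Y, Ng AY. Approximate planning in large POMDPs via reusable trajectories. Advances in Neural Information Processing Systems 12, 2000.

Kim MP, Perdomo JC. Making decisions under outcome performativity. ITCS, 2023.

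Laha N, Sonabend-W A, Mukherjee R, Cai T. Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate loss. Annals of Statistics 2024;52(2).

Langford J, Zadrozny B. Relating reinforcement learning performance to classification performance. ICML, 2005.

Murphy SA. A generalization error for Q-learning. Journal of Machine Learning Research 2005;6:1073–1097.

Peshkin L, Shelton CR. Learning from scarce experience. ICML, 2002.

Rohatgi D, Foster DJ. Necessary and sufficient oracles: toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.

Rothblum GN, Yona G. Multi-group agnostic PAC learnability. ICML, 2021.

Sakaguchi S. Policy learning for optimal dynamic treatment regimes with observational data. arXiv:2404.00221, 2024.

Tiegel S. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT, 2023.

Vapnik VN, Chervonenkis AY. On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and Its Applications 1971;16:264–280.

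Xie T, Jiang N. Q* approximation schemes for batch reinforcement learning: a theoretical comparison. UAI, 2020.

Zhao YQ, Zeng D, Laber EB, Kosorok MR. New statistical learning methods for estimating optimal dynamic treatment regimes. Journal of the American Statistical Association 2015;110:583–598.

## Appendix A

The proof of Theorem 3 uses a smooth step function whose derivatives grow only geometrically. Smoothing of this kind followed by Taylor expansion is used by Diakonikolas, Kane and Nelson (2010).

**Lemma A1.** *Let $\gamma>0$, let $j$ be a positive integer and put $\Omega=2ej/\gamma$. There is a smooth function $g:\mathbb R\to[0,1]$ such that $|g(z)-1_{z>0}|\le e^{-j}$ whenever $|z|\ge\gamma$, and $|g^{(i)}|\le\Omega^i$ for all $i\ge0$.*

**Proof.** Let $U$ have density proportional to $(\sin u/u)^{2j}$, and put $g(z)=\Pr(U\le ez/\gamma)$. For $|u|\le j^{-1/2}$,
$$(\sin u/u)^{2j}\ge\big(1-1/(6j)\big)^{2j}\ge2/3.$$
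So the normalizing integral is at least $4/(3\sqrt j)$, and
$$\Pr(U>e)\le\frac{3\sqrt j}{4}\cdot\frac{e^{1-2j}}{2j-1}\le e^{-j}.$$
Symmetry gives the first claim.

The function $g$ is an antiderivative of an entire function of exponential type $\Omega$, so it is itself entire of that type. Bernstein's inequality (Boas, 1954, Chapter 11) states that an entire function $f$ of exponential type at most $\Omega$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|f'|\le\Omega\sup_{\mathbb R}|f|$. Applying it $i$ times gives the second claim. ∎
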